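# Limits of steady-state analysis for the non-negative least-mean-square algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady-state formulas for the non-negative least-mean-square (NNLMS) algorithm presuppose that its learning curve converges. We show that for independent bounded data it need not converge, however small the step size $\eta$ is, and we determine how badly convergence can fail. If the weights stay bounded, the time-averaged error in excess of the constrained optimum lies asymptotically between $L/2$ and $L$, up to $O(\eta^2)$, for an explicit quantity $L$. A four-tap example shows that both bounds are sharp by oscillating between them forever. A second example, with $O(\eta^{-2})$ taps, has positive bounded weights and time-averaged excess error $O(\eta)$. Yet its learning curve returns infinitely often to nearly the error of the zero filter. Both examples use ill-conditioned, non-Gaussian data that depend on $\eta$, and an open set of specially chosen initial weights.

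## I. Introduction

The NNLMS algorithm [2] and its variants [3] identify a system online under non-negativity constraints, by scaling the update of each weight with a function of that weight. Chen, Bermudez and Richard [1] derived closed-form expressions for their steady-state excess mean-square error (EMSE). They assume that the weights are independent of the current regressor, and that the step size is small enough for convergence in the mean and mean square. For NNLMS, when the mean weights reach the constrained optimum, their expression predicts an error within $O(\eta)$ of that optimum.

Several lines of work bear on the convergence assumption. NNLMS resembles the Prod algorithm [4], whose logarithmic regret argument we borrow for time averages. A weighted $\ell_1$ penalty induced by multiplicative noise, like the one in our bounds, appears in [5]. For stochastic gradient and mirror descent methods, last-iterate bounds exceed averaged bounds by a logarithmic factor [10], [11], which can be necessary for nonsmooth objectives [12], [13]. In population dynamics, heteroclinic cycles with non-convergent time averages are classical [6], [7], and their stochastic versions are analyzed through invasion rates [8], [9]. We use both ideas. There, cyclic competition is built into the model, whereas the mean dynamics of NNLMS descend a strictly convex quadratic. We know of no earlier example in which NNLMS stays bounded at an arbitrarily small step size but has no steady state.

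This report shows that gradient noise can create such cycles, and that a cycle can climb from almost the optimal error to almost the error of the zero filter. Regressors are independent and bounded throughout.

- Theorem 1 confines the long-run time-averaged excess error of a filter with bounded weights to $[L/2,L]$, up to $O(\eta^2)$, whatever its length and conditioning.
- Theorem 2 shows with four taps that this interval cannot be narrowed.
- Theorem 3 shows that, without time averaging, no error bound uniform in the length and conditioning can improve on the error of the zero filter.

The data in Theorems 2 and 3 depend on $\eta$, and the initial weights are specially chosen. Once chosen, all of these are fixed as time tends to infinity.

## II. Problem formulation and associated algorithm

The observations follow the linear model
$$y(n)=\alpha^{*\top}x(n)+z(n),\qquad x(n)\in\mathbb R^N. \tag{1}$$
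The pairs $(x(n),z(n))$ are i.i.d. with zero mean. The regressor has correlation matrix $R_x$, and the noise is independent of it, with variance $\sigma_z^2$. The independence assumption of [1] therefore holds exactly. As in [1], $\alpha^*$ may have negative entries.

With $\hat y(n)=\alpha^\top(n)x(n)$ and $e(n)=y(n)-\hat y(n)$, the NNLMS update is
$$\alpha_i(n+1)=\alpha_i(n)\,[1+\eta\,x_i(n)e(n)]. \tag{2}$$
The initial vector is deterministic and strictly positive. Define
$$J(u)=E\{(y-u^\top x)^2\},\quad J^o=\min_{u\ge0}J(u),\quad J_n=E\{e^2(n)\},\quad \bar J_n=\frac1n\sum_{k<n}J_k .$$
The EMSE at time $n$ is $J_n-\sigma_z^2$, and the zero filter has error $E\{y^2\}$.

Put $u=E\{\alpha(\infty)\}$, $T=\sum_iu_i[R_x]_{ii}$ and $\mathrm{EMSE}^\infty=J(u)-\sigma_z^2$. The model of [1] reads
$$\mathrm{EMSE}(\infty)=\mathrm{EMSE}^\infty+\frac{\eta\,[\sigma_z^2T+\mathrm{EMSE}^\infty]}{2-\eta T}. \tag{3}$$

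## III. Mean-square performance analysis

Let $s(n)=\sum_i\alpha_i(n)$. As long as $|\eta x_ie|\le 1/2$, the update (2) gives
$$s(n+1)-s(n)=\eta\,\hat y\,e,\qquad \log\alpha_i(n+1)-\log\alpha_i(n)=\log(1+\eta x_ie). \tag{4}$$
In an ergodic stationary regime with bounded weights, each weight is either always zero or always positive. Stationarity and the ergodic theorem then give
$$E\{\hat ye\}=0,\qquad E\{\log(1+\eta x_ie)\}=0\quad\text{whenever }E\{\alpha_i\}>0. \tag{5}$$
The second identity is standard in population dynamics [8, Prop. 3.1].

Since $e^2\le y^2-2\hat ye$, the first identity in (4) also gives, for non-negative weights with $s(n)\le s_+$,
$$\frac1{n'}\sum_{k=n}^{n+n'-1}J_k\le E\{y^2\}+\frac{2s_+}{\eta n'}. \tag{6}$$
Over long windows, a filter with bounded weights is thus no worse than the zero filter.

### A. Bounds on the time-averaged error

Assume that, almost surely,
$$|x_i|,\ |y|,\ s(n)\le K\quad\text{for all } i,n,\qquad K\ge1,\qquad \eta\le 1/(4K^3). \tag{7}$$
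Then $|\eta x_ie|\le1/2$. In this subsection, implied constants depend only on $K$. For $u\ge0$ with $\|u\|_1\le K$, put
$$e_u=y-u^\top x,\qquad Q_u=\sum_iu_ix_i^2,\qquad H(u)=E\{Q_ue_u^2\}.$$
Minimizing over these $u$, define
$$L=\min_u\,[J(u)+\eta H(u)]-J^o .$$

For the upper bound, note that $\sum_iu_i\log\alpha_i(n)$ is bounded above and $s(n)$ is bounded. Expanding the logarithm in (4) and using $u^\top x-\hat y=e-e_u$, we find that the time average of
$$E\{2(e-e_u)e-\eta Q_ue^2\}$$
has upper limit at most $O(\eta^2)$. Moreover,
$$2(e-e_u)e=e^2-e_u^2+(e-e_u)^2,\qquad \eta Q_u(e^2-e_u^2)\le (e-e_u)^2+O(\eta^2).$$
Hence $\limsup\bar J_n\le J(u)+\eta H(u)+O(\eta^2)$.

For the lower bound, the weights form a Feller chain confined to a compact set. Every limit point of their time-averaged laws is therefore invariant, and is a mixture of ergodic laws. Consider one ergodic law, with mean $u$. By independence, $E\{e\mid x,y\}=e_u$, so (5) gives
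$$E\{e^2\}-J(u)=E\{(e-e_u)^2\}=E\{(e-e_u)e\}=\sum_iu_iE\{x_ie\}=\frac\eta2E\{Q_ue^2\}+O(\eta^2).$$
In particular $E\{(e-e_u)^2\}=O(\eta)$, so $E\{Q_ue^2\}=H(u)+O(\eta)$. Thus
$$E\{e^2\}=J(u)+\frac\eta2H(u)+O(\eta^2). \tag{8}$$
Since $J(u)\ge J^o$, the right side is at least $J^o+L/2-O(\eta^2)$. We have proved the following.

**Theorem 1.** *Under (7), with constants depending only on $K$,*
$$\frac L2-O(\eta^2)\le\liminf_{n\to\infty}(\bar J_n-J^o)\le\limsup_{n\to\infty}(\bar J_n-J^o)\le L+O(\eta^2).$$

### B. A family of data models

In our examples, one weight at a time carries the filter while the others are exponentially small. Terms of order $\eta^3$ decide which weight takes over next, and we arrange these terms to produce a cycle. In the long example, part of the cycle is a staircase on which each tap responds to slightly fewer samples than its predecessor.

Fix $\varepsilon\in(0,1)$ and put $\rho=\varepsilon/4$ and $\beta=\eta^{2/3}$. A small constant $\delta>0$, depending only on $\varepsilon$, is chosen in Lemma 1. In Sections III-B and III-C, implied constants depend only on $\varepsilon$, and $\eta$ is sufficiently small.

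The taps are labelled $A,1,\dots,m,B,C,D$, and we also write $m+1$ for $B$. We take $m=0$ in the *short example* and $m=1+\lceil10/(\rho\delta\eta^2)\rceil$ in the *long example*. Each tap other than $D$ has the following parameters, where $\mathbf e_l$ are the unit vectors of $\mathbb R^{m+1}$.

| tap $j$ | $d_j$ | $h_j$ | $\mathbf k_j$ |
|---|---|---|---|
| $A$ | $0$ | $0$ | $0$ |
| $1$ (long example) | $1$ | $100$ | $0$ |
| $2\le j\le m$ | $d_j$ | $h_j$ | $k_j\mathbf e_1+\sqrt{3/2}\,(\mathbf e_j+\mathbf e_{j+1})$ |
| $B$ | $1$ | $-100$ | $0$ |
| $C$ | $1$ | $-103$ | $0$ |

For $j=2,\dots,m$, the triple $(d_j,h_j,k_j)$ runs periodically through $(1,3,6)$, $(2,16,5)$, $(2,0,7)$. Set $p_A=p_B=p_C=1$. In the long example, let $p_j$ decrease in equal steps from $p_1=1$ to $p_m=\rho$. Finally, put
$$c_j=\rho+d_j,\qquad b_j=\delta(\phi_j+\rho h_j-2\rho d_j),$$
where the numbers $\phi_j\in[-2,2]$ will be tuned later.

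The following variables are independent:

- $a>0$, with $a^2$ uniform on $\{1/2,3/2\}$;
- uniform signs $\tau,\tau'$, and a vector $\boldsymbol\tau$ of $m+1$ independent uniform signs;
- $z$, uniform on $\{\pm\rho/4\}$, and $U$, uniform on $[0,1]$.

Put $r=\rho a\tau+z$, $\xi=\tau(a^3-\frac54a)$ and $\chi=27\rho^2/1024$. Define
$$\zeta_j=\Big(\frac{21\rho}{32}c_j+\frac{\eta b_j}{\rho}\Big)a\tau+\Big(\frac\rho2c_j+\frac{32\delta}{3\rho}h_j\Big)\xi+a\Big(\sqrt{\chi-2\delta}\;c_j\tau'+\sqrt{2\delta}\;\mathbf k_j^\top\boldsymbol\tau\Big).$$
These variables are uniformly bounded. We have $E\{a^2\}=1$, $E\{a^4\}=5/4$, $E\{\xi^2\}=3/16$ and $E\{a\tau\xi\}=0$. Also,
$$\sigma_r^2:=E\{r^2\}=\tfrac{17}{16}\rho^2,\quad q:=E\{a^2r^2\}=\tfrac{21}{16}\rho^2,\quad E\{r\zeta_j\}=\tfrac12qc_j+\eta b_j .$$
By symmetry, $E\{\zeta_j\mid a\}$, $E\{r\mid a\}$, $E\{r^3\mid a\}$ and $E\{r^2\zeta_j\mid a\}$ all vanish.

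With probability $1-\eta^3$ a sample is *regular*. In that case $y=a+r$ and, for $j\ne D$,
$$x_j=\begin{cases}c_j(a+\eta\zeta_j),&U\le p_j\quad(\text{tap } j\text{ is on}),\\ c_j\beta a,&U>p_j\quad(\text{tap } j\text{ is off}).\end{cases} \tag{9}$$
Otherwise it is a *control* sample: $y=1+z$, and the $x_j$ with $j\neq D$ are independent and uniform on $\{1,2,8,16\}$. In both cases we set
$$x_D=2x_A/\rho-(y-z).$$

Then (1) holds with $\alpha_A^*=2/\rho$, $\alpha_D^*=-1$ and all other entries zero. The control samples make $R_x$ positive definite. Multiplying $(x,y,z)$ by an independent uniform sign gives zero means, preserves the independence of $x$ and $z$, and leaves (2) unchanged. We omit this sign.

We have $y\in[1/4,2]$ and $x_j\in[x_-,x_+]$, with $x_+=O(1)$. The lower bound satisfies $1/x_-=O(1)$ in the short example and $1/x_-=O(1/\beta)$ in the long one. On the set
$$\mathcal X=\{\alpha\ge0:\ 1/(8x_+)\le s\le4/x_-\},$$
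we have $|\eta x_je|=O(\eta^{1/3})$. Furthermore, $e\le0$ when $s\ge2/x_-$, and $e\ge0$ when $s\le1/(4x_+)$. Hence $\mathcal X$ is invariant, and positive weights remain positive and bounded for every data sequence.

We next locate $J^o$. Let $c_{\max}=\max_jc_j$. Over regular samples, every tap satisfies
$$2E\{rx_j\}\le\omega E\{ax_j\},\qquad\omega=\eta qc_{\max}+O(\eta^2).$$
For tap $D$, the left side is negative. For $u\ge0$, write $t=E\{a\,u^\top x\}$. The error over regular samples is then at least
$$\sigma_r^2-\omega t+(1-t)^2\ge\sigma_r^2-\omega-\omega^2/4.$$
Using tap $C$ alone, with weight $1/c_C$, gives an upper bound. Therefore
$$\sigma_r^2-\eta qc_{\max}-O(\eta^2)\le J^o\le\sigma_r^2-\eta qc_C+O(\eta^2). \tag{10}$$

### C. Growth rates of the small weights

Suppose only tap $i$ has a nonzero weight. As a function of $\log\alpha_i$, each update has derivative
$$1-\frac{\eta x_i^2\alpha_i}{1+\eta x_ie},$$
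which lies in a compact subinterval of $(0,1)$. The single-tap chain is thus a uniform contraction on $\mathcal X$. It has a unique stationary law, which depends continuously on the $\phi_j$. Under that law, define
$$J^{(i)}=E\{e^2\},\qquad\Lambda_{ij}=E\{\log(1+\eta x_je)\}.$$
The number $\Lambda_{ij}$ is the growth rate of a negligible weight $j$ while tap $i$ carries the filter. By (5), $\Lambda_{ii}=0$. For $i,j\ne D$, put
$$\Gamma_{ij}=\phi_j-\phi_i+2d_i(d_j-d_i)+d_jh_i-d_ih_j+2\mathbf k_i^\top(\mathbf k_i-\mathbf k_j).$$

**Lemma 1.** *For small $\delta$, and then for small $\eta$, all $i,j\ne D$ satisfy*
$$\frac{\Lambda_{ij}}{\eta c_j}=\delta\eta^2\min(p_i,p_j)\,(\Gamma_{ij}+\mathcal E_{ij})+|p_i-p_j|\,\Omega_{ij}, \tag{11}$$
*with $|\mathcal E_{ij}|\le1/20$ and $0\le\Omega_{ij}\le2$. Also $J^{(i)}=E\{y^2\}-p_i+O(\beta)$. If $p_i=1$, then $\Omega_{ij}=0$, $\Lambda_{iD}<0$, and*
$$J^{(i)}=\sigma_r^2-\tfrac12\eta qc_i+O(\eta^2). \tag{12}$$

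*Proof.* Write $w=c_i\alpha_i=1+v$, $\bar v=E\{v\}$, $V=E\{v^2\}$ and $u_j=x_j/c_j$.

We first bound the moments of $w$. We have $E\{u_ie\mid w\}\le O(1)-\rho w/2$ and $\eta u_i^2e^2=O(\eta^{1/3})(1+w)$. Apply $(1+t)^3\le1+3t+4t^2$, with $t=\eta x_ie$, to the stationarity of $w^3$. This gives $E\{w^4\}=O(E\{w^3\})$, and hence $E\{w^4\}=O(1)$.

Consequently, control samples contribute only $O(\eta^3)$ to the expectations below. With the same error in expectation, we may expand
$$F_j:=\frac{\log(1+\eta c_ju_je)}{\eta c_j}\simeq u_je-\frac{\eta c_j}2u_j^2e^2+\frac{\eta^2c_j^2}3u_j^3e^3 .$$

When tap $i$ is on, $e=r-va-\eta w\zeta_i$. When it is off, $e=a+r-\beta wa$. Therefore
$$E\{u_ie\mid w\}=p_i(\tfrac12\eta qc_i-v)+(1-p_i)\beta+O(\beta^2)(1+w),$$
and $E\{u_i^2e^2\}=p_iq+O(V+\eta)$. The identity $E\{F_i\}=0$ gives
$$-p_i\bar v+(1-p_i)\beta=O(\beta^2+\eta V),$$
so $\bar v=O(\beta)$. The identity $E\{wu_ie\}=0$ gives
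$$p_i(\tfrac12\eta qc_i-\bar v-V)+(1-p_i)\beta=O(\beta^2).$$
Subtracting the two yields $V=\frac12\eta qc_i+O(\beta^2)$.

Conditionally on both taps being on,
$$\begin{aligned}
E\{u_je\}&=-\bar v+\tfrac12\eta qc_j+\eta^2(b_j-E\{\zeta_i\zeta_j\})+O(\eta^2\beta),\\
E\{u_j^2e^2\}&=q+\tfrac54V-2\eta E\{a^2r\zeta_i\}+O(\eta\beta),\\
E\{u_j^3e^3\}&=O(\sqrt\eta).
\end{aligned}$$
The last line uses $E|v|^3\le(V\,E\{v^4\})^{1/2}$. Define
$$\Theta_{ij}=b_j-E\{\zeta_i\zeta_j\}-\tfrac5{16}qc_ic_j+c_jE\{a^2r\zeta_i\},\qquad\kappa=\beta-\beta^2(1+\bar v)>0.$$
Up to $O(\eta^{7/3})$, the conditional mean of $F_j$ is:

- $-\bar v+\eta^2\Theta_{ij}$ if both taps are on;
- $\kappa$ if both are off;
- $-\beta\bar v$ if only $i$ is on;
- $1+O(\beta)$ if only $j$ is on.

Put $\kappa'=(1-p_i)\kappa/p_i\geq 0$. The identity $E\{F_i\}=0$ now reads
$$-\bar v+\eta^2\Theta_{ii}=-\kappa'+O(\eta^{7/3}).$$
The events $\{U\le p_j\}$ are nested, so averaging over the four cases gives
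$$E\{F_j\}=\eta^2\min(p_i,p_j)(\Theta_{ij}-\Theta_{ii})+|p_i-p_j|\,\Omega_{ij}+O(\eta^{7/3}).$$
Here $\Omega_{ij}=(1-\beta)\kappa'$ if $p_j\le p_i$, and $\Omega_{ij}=1+O(\beta)$ otherwise.

From the definition of $\zeta_j$,
$$\begin{aligned}
E\{a^2r\zeta_i\}&=\tfrac{936}{1024}\rho^2c_i+2\delta h_i+O(\eta),\\
E\{\zeta_i\zeta_j\}&=(\tfrac{516}{1024}\rho^2-2\delta)c_ic_j+\delta(c_ih_j+c_jh_i+2\mathbf k_i^\top\mathbf k_j)+O(\delta^2+\eta).
\end{aligned}$$
Since $\frac5{16}q=\frac{420}{1024}\rho^2$, the terms in $\rho^2c_ic_j$ cancel in $\Theta_{ij}$. Substituting $b_j$ leaves
$$\Theta_{ij}-\Theta_{ii}=\delta\Gamma_{ij}+O(\delta^2+\eta).$$
Choosing $\delta<\chi/2$ small, and then $\eta$ small, proves (11).

By (5), $J^{(i)}=E\{ye\}=E\{y^2\}-(1+\bar v)E\{u_iy\}$. This gives both formulas for $J^{(i)}$, because $\bar v=O(\eta^2)$ when $p_i=1$. In that case we also get $\Lambda_{iD}=-\eta\rho^2+O(\eta^2)<0$. ∎

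Take $\phi_C=-2$ and, for the moment, all other $\phi_j=0$. Direct substitution gives the following values.

- For $1\le j\le m+1$, we have $\Gamma_{Aj}=0$ and $\Gamma_{Cj}=-101d_j-h_j\le-1$.
- We have $\Gamma_{CA}=0$, $\Gamma_{BC}=1$ and $\Gamma_{AC}=\Gamma_{BA}=\Gamma_{1A}=-2$.
- For $1\le j\le m$, we have $\Gamma_{jB}\ge100$ and $\Gamma_{Bj}\le-100$.
- In the long example, $\Gamma_{1k}\ge97$ for $2\le k\le m$, and $\Gamma_{21}=-19$.
- For $2\le j<k\le m$, we have $\Gamma_{jk}\ge2$ and $\Gamma_{j+1,j}=-1$.

To check the last item, first ignore the components $\sqrt{3/2}(\mathbf e_j+\mathbf e_{j+1})$. The three periodic types then give $4,12,4$ forwards, $-4$ backwards, and $0$ between equal types. The ignored components add $3$ for neighbours and $6$ for all other pairs.

We now tune the $\phi_j$. For $i,j\neq D$, the rate $\Lambda_{ij}$ depends only on $\phi_i$ and $\phi_j$. If $p_i=1$ and $j\ne i$, it is strictly increasing in $\phi_j$. Indeed, its derivative is a positive multiple of
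$$E\{a\tau e/(1+\eta x_je)\}=\rho+O(\eta),$$
where the expectation is over regular samples on which $j$ is on.

Let $g_1,\dots,g_{m+1}$ be any positive numbers. By (11) and the intermediate value theorem, for all small $\gamma\ge0$ there are a unique $\phi_A\in(-0.1,0.1)$ and then unique $\phi_j\in(\phi_A-0.1,\phi_A+0.1)$ such that
$$\Lambda_{CA}=\gamma,\qquad\Lambda_{Aj}=\gamma g_j\quad(1\le j\le m+1). \tag{13}$$
As $\gamma\to0$, the matrix $\Lambda$ tends to its value $\Lambda^0$ at $\gamma=0$, which does not depend on the $g_j$.

The tuning moves each $\Gamma_{ij}$ by at most $0.2$. For neighbours on the staircase, the last term of (11) is at most $0.2\,\delta\eta^2\rho$. For the other pairs we need, that term vanishes or has the favourable sign. We obtain:

- **(S1)** $\Lambda^0_{Aj}=0$ for $1\le j\le m+1$, and $\Lambda^0_{AC},\Lambda^0_{AD}<0$.
- **(S2)** $\Lambda^0_{jk}>0$ for $1\le j<k\le m+1$. Also $\Lambda^0_{1A}<0$, and $\Lambda^0_{j+1,j}<0$ for $1\le j\le m$.
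- **(S3)** $\Lambda^0_{BC}>0$, and the other off-diagonal entries of row $B$ are negative.
- **(S4)** $\Lambda^0_{CA}=0$, and the other off-diagonal entries of row $C$ are negative.

### D. A self-similar cycle

In this subsection and the next, $\eta$ is fixed and constants may depend on it. Consider the cyclic order
$$A\to1\to\dots\to m\to B\to C\to A,$$
and write $i^-$ and $i^+$ for the predecessor and successor of $i$.

We construct a piecewise linear model $\ell$ of the rescaled log-weights, as in the analysis of fictitious play [7]. During *leg* $i$, the vector $\ell$ moves with velocity $\Lambda_i$, the $i$th row of $\Lambda$, until $\ell_{i^+}=0$. The leg thus applies the linear map
$$P_i\ell=\ell-\frac{\ell_{i^+}}{\Lambda_{ii^+}}\,\Lambda_i .$$
Call the leg *admissible* if $\ell_i=0$ and all other coordinates are negative throughout, except that $\ell_{i^-}=0$ at its start and $\ell_{i^+}=0$ at its end. Let $\Pi=P_CP_BP_m\cdots P_1P_A$, acting on the subspace $\Sigma=\{\ell_A=\ell_C=0\}$.

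**Lemma 2.** *The $g_j$ can be chosen so that the following holds for all small $\gamma>0$. The map $\Pi$ has a simple dominant eigenvalue $\lambda\asymp\gamma^{-2}$, with an eigenvector $\ell^*$ from which all legs are admissible. Their durations satisfy $T_A\asymp T_B\asymp\gamma^{-1}$, $T_C\asymp\gamma^{-2}$, and $T_j\asymp1$ for $1\le j\le m$.*

*Proof.* For a small $\theta>0$ and $1\le k\le m+1$, set
$$\pi_k=-\sum_{1\le j<k}\theta^j\Lambda^0_{jk},\qquad g_k=\pi_k-\Lambda^0_{Ck}.$$
By (S4), $g_k>0$ when $\theta$ is small.

Let $\gamma\to0$. By (13), $\gamma P_A\ell\to-(\ell_1/g_1)\Lambda_A^0$. By (S1), the limits of $P_1,\dots,P_m$ fix $\Lambda^0_A$. Applying $P_B$ and $\gamma P_C$ gives
$$\gamma^2\,\Pi\ell\to-\frac{\Lambda^0_{AC}\Lambda^0_{BA}}{g_1\Lambda^0_{BC}}\;\ell_1\,\Lambda^0_C .$$
This limit has rank one. It has the eigenvector $\Lambda_C^0\in\Sigma$, whose eigenvalue is positive because $\Lambda^0_{C1}<0$. Perturbation of a simple eigenvalue gives $\lambda$ and an eigenvector $\ell^*\to\Lambda^0_C$.

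Starting from $\ell^*$, leg $A$ lasts $(1+o(1))/\gamma$. It ends with $\ell_k=\pi_k+o(1)$ for $1\le k\le m+1$, and with $\ell_C,\ell_D$ negative and of order $1/\gamma$. Since $\pi_k<0$ for $k\ge2$, this leg is admissible.

In the limit $\gamma\to0$, each leg $j\le m$ lasts $\theta^j$. At its end, a coordinate $k$ with $j<k\le m+1$ equals
$$-\sum_{j<l<k}\theta^l\Lambda^0_{lk}.$$
This is zero for $k=j+1$ and negative for larger $k$, by (S2). The coordinate $j^-$ equals $\theta^j\Lambda^0_{jj^-}<0$, and the remaining legs up to $m$ change it by only $O(\theta^{j+1})$. These legs are therefore admissible for small $\theta$, and the strict inequalities persist for small $\gamma$.

During leg $B$, only $\ell_C$ increases. This leg lasts a time of order $1/\gamma$ and leaves $\ell_A$ negative and of that order. During leg $C$, only $\ell_A$ increases, at rate $\gamma$. Both legs are admissible and have the stated durations. ∎

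### E. The algorithm follows the cycle

Fix $\gamma$ as in Lemma 2. Constants may now depend on $\gamma$, but not on the large parameter $M$.

**Lemma 3.** *Let $\ell$ satisfy $\ell_{i^-}=\ell_i=0$ and lie in a sufficiently small neighbourhood of the starting point of leg $i$. Start (2) in $\mathcal X$ with $\alpha_{i^-},\alpha_i\ge e^{-\sqrt M}$, and with $\log\alpha_k=M\ell_k$ for all other $k$. Let $\mathcal T$ be the first time at which one of these other weights reaches $e^{-\sqrt M}$.*

*Except with probability $O(e^{-cM^{1/3}})$, for a constant $c>0$, that weight is $\alpha_{i^+}$ and*
$$\mathcal T=M|\ell_{i^+}|/\Lambda_{ii^+}+O(M^{2/3}),\qquad\log\alpha(\mathcal T)=MP_i\ell+O(M^{2/3}).$$
*On the same event, $s-\alpha_i=O(e^{-\sqrt M})$ from a time $O(M^{2/3})$ until $\mathcal T$.*

*Proof.* Let $f_{kj}(s)=E\{\log(1+\eta x_j(y-sx_k))\}$, and let $s_n$ be the single-tap chain of tap $k$ started at $s$. By contraction, the series
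$$\psi_{kj}(s)=\sum_{n\ge0}\big(E\{f_{kj}(s_n)\}-\Lambda_{kj}\big)$$
converges to a Lipschitz function. For the full filter, the increment of the vector $\log\alpha+\psi_k(s)$ consequently has conditional mean
$$\Lambda_k+O(s-\alpha_k). \tag{14}$$

Stop the process at $\min(\mathcal T,2MT_i)$, and put $\Delta=\log(\alpha_i/\alpha_{i^-})$. Call a time *mixed* if $|\Delta|\le\Delta_0$, where $\Delta_0\ge2$ is a large constant. At all other times, apply (14) with the larger of the two weights as $k$. Admissibility gives $\Lambda_{i^-i}>0>\Lambda_{ii^-}$. Hence the corrected drift of $\Delta$ is at least a constant $g>0$ on both sides of the mixed region.

We claim that the number of mixed times has an exponential tail, uniformly in $M$. At each step, a control sample can increase $\Delta$ by a fixed amount:

- If $\alpha_i+\alpha_{i^-}\le1/4$, take $(x_i,x_{i^-})=(2,1)$, which gives $e>1/4$.
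- Otherwise take $(x_i,x_{i^-})=(8,16)$, which gives $e<-1/2$.

From a mixed time, $\Delta$ therefore exceeds any given constant $\Delta_1$ within a bounded number of steps, with probability bounded below, unless the process stops first. For large $\Delta_1$, the positive drift and Azuma's inequality, summed over time, bound the probability of a later return to the mixed region by $1/2$. Repeating these trials proves the claim.

Outside an event of probability $O(e^{-cM^{1/3}})$, there are thus at most $M^{2/3}$ mixed times. By Azuma's inequality, we may also assume that the martingale part of the corrected log-weights stays below $M^{2/3}$. The larger weight can change only through mixed times, since $\Delta$ moves by less than $2$ per step. The corrections $\psi_k$ therefore telescope to $O(M^{2/3})$.

It follows that $\Delta(n)\ge gn-O(M^{2/3})$. After time $O(M^{2/3})$ we have $\Delta\ge\sqrt M$, and so $s-\alpha_i=O(e^{-\sqrt M})$. Summing (14) now gives, up to the stopping time,
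$$\log\alpha(n)=M\ell+n\Lambda_i+O(M^{2/3}).$$
By admissibility, all coordinates other than $i^-,i,i^+$ stay below a fixed negative multiple of $M$ along the leg. The coordinate $i^+$ rises at rate $\Lambda_{ii^+}>0$. The conclusions follow. ∎

Take as initial vectors the open set
$$\|\log\alpha(0)-M\ell^*\|_\infty<1, \tag{15}$$
which lies in $\mathcal X$ for large $M$. Put $M_k=M\lambda^k$. Define a deterministic *schedule* in which cycle $k=0,1,\dots$ consists of the successive legs $i$, with lengths $M_kT_i$.

**Lemma 4.** *As $M\to\infty$, we have $J_n-J^{(i)}\to0$ for the times $n$ in a scheduled leg $i$ of cycle $k$ that are at least $M^{-1/4}M_k$ from the ends of that leg. The convergence is uniform in $k$, in $n$, and over (15).*

*Proof.* Apply Lemma 3 to the successive legs, with parameter $M_k$ in cycle $k$. The end of each leg satisfies the starting condition for the next one.

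Let $\ell^{(k)}\in\Sigma$ be the log-weight vector at the start of cycle $k$, divided by $M_k$, with its $A$ and $C$ coordinates set to zero. While $\ell^{(k)}$ is near $\ell^*$, Lemma 3 gives
$$\ell^{(k+1)}=\lambda^{-1}\Pi\,\ell^{(k)}+O(M_k^{-1/3}).$$
The powers of $\lambda^{-1}\Pi$ are bounded and fix $\ell^*$. By induction, $\ell^{(k)}=\ell^*+O(M^{-1/3})$ for all $k$, outside an event of probability
$$\sum_kO(e^{-cM_k^{1/3}})=o(1).$$
The actual switching times in cycle $k$ then differ from the scheduled ones by $O(M^{-1/3}M_k)$.

For $n$ as in the statement, we therefore have $s-\alpha_i=O(e^{-\sqrt M})$ during the preceding $\lceil\sqrt M\rceil$ steps. By contraction, $\alpha(n)$ is within $o(1)$ of a stationary single-tap filter driven by the same data. Since $J$ is bounded and continuous on $\mathcal X$, taking expectations proves the lemma. ∎

The times excluded in Lemma 4 have upper density $o(1)$ as $M\to\infty$.

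### F. Performance with four taps

Take $m=0$. Then (7) holds with $K$ depending only on $\varepsilon$. Since $c_{\max}=c_C=1+\rho$, equations (10) and (12) give
$$J^{(A)}-J^o=\eta q(1+\tfrac\rho2)+O(\eta^2),\qquad J^{(C)}-J^o=\tfrac12\eta q(1+\rho)+O(\eta^2).$$

By Lemma 2, all cycles before cycle $k$ together last $O(M_k)$, with a constant independent of $\gamma$. Hence legs $A$ and $C$ each occupy a fraction $1-O(\gamma)$ of the time elapsed at their ends. Choose $\gamma$ small and then $M$ large. By Lemma 4, $\bar J_n$ comes within $\eta^2$ of each of $J^{(A)}$ and $J^{(C)}$ infinitely often.

The upper bound of Theorem 1 now yields $L\ge\eta q(1+\rho/2)-O(\eta^2)$. Testing the definition of $L$ with weight $1/c_C$ on tap $C$ alone yields $L\le\eta q(1+\rho)+O(\eta^2)$. With $\rho=\varepsilon/4$, these estimates prove the following.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $K$ such that, for every sufficiently small $\eta$, there exist an i.i.d. model (1) with $N=4$ and $R_x\succ0$, and a nonempty open set of positive initial vectors, with the following properties. Condition (7) holds, $L\ge\eta/K$, and*
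$$\liminf_{n\to\infty}(\bar J_n-J^o)\le(\tfrac12+\varepsilon)L,\qquad\limsup_{n\to\infty}(\bar J_n-J^o)\ge(1-\varepsilon)L .$$

### G. Performance with a long filter

Take the long example. By (10), $J^o\le\sigma_r^2\le\varepsilon E\{y^2\}$. By (10) and (12), each of $J^{(A)},J^{(B)},J^{(C)}$ is at most $J^o+O(\eta)$.

The staircase legs of cycle $k$ last $O(M_k)$ in total, and they follow a leg of length of order $M_k/\gamma$. They therefore have upper density $O(\gamma)$. For small $\gamma$ and large $M$, Lemma 4 gives $\limsup\bar J_n\le J^o+O(\eta)$.

At the top of the staircase, however, Lemma 1 gives
$$J^{(m)}=E\{y^2\}-\rho+O(\beta)>(1-\varepsilon)E\{y^2\}.$$
For large $M$, Lemma 4 transfers this inequality to $J_n$ on the middle third of every scheduled leg $m$. The lengths of these intervals are at least a fixed fraction of their starting times. This proves the main result.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $K$ such that, for every sufficiently small $\eta$, there exist an i.i.d. model (1) and a nonempty open set of positive initial vectors with the following properties.*

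1. *We have $N\le K\eta^{-2}$, $R_x\succ0$, $\sigma_z^2\ge1/K$, and $|x_i|,|y|,\|\alpha^*\|_1\le K$.*
2. *For every data sequence, the weights remain positive and bounded, and each update changes each weight by a fraction at most $K\eta^{1/3}$.*
3. *We have $J^o\le\varepsilon E\{y^2\}$ and $\limsup_n\bar J_n\le J^o+K\eta$.*
4. *There are $\kappa_0>0$, depending on $\eta$, and times $n_k\to\infty$ such that*
$$J_n\ge(1-\varepsilon)\,E\{y^2\}\qquad\text{for all } n\in[n_k,(1+\kappa_0)n_k].$$

By (6), the level $E\{y^2\}$ in item 4 cannot be exceeded by a fixed margin on such intervals. The example therefore approaches the worst possible behaviour for a filter with bounded weights.

## IV. Comparison with the closed-form model

Equation (8) is a rigorous first-order counterpart of (3) within a single ergodic regime. If $x_i^2$ and $e_u^2$ are treated as uncorrelated, then $H(u)=T(\sigma_z^2+\mathrm{EMSE}^\infty)$. This is the first-order term of the balance equation from which [1] derives (3). The obstacle to improving the model is that the filter need not settle in one regime.

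In the short example, the filter alternates between regimes whose excess errors differ by a factor close to two. The long example has a constrained optimum of bounded $\ell_1$ norm, since $E\{ax_j\}\ge\rho^2$ over regular samples for every tap. Evaluated at that optimum, (3) predicts a mean-square error of $J^o+O(\eta)$, with a denominator close to $2$. This is the correct order for the time average. The learning curve itself exceeds the prediction infinitely often, by an amount that does not vanish with $\eta$.

The examples have the following restrictions.

- The smallest eigenvalue of $R_x$ is $O(\eta^2)$. Nothing here excludes convergence for fixed data as $\eta\to0$.
- The regressors are independent non-Gaussian vectors and do not come from a tapped delay line. One true coefficient is negative.
- The initial weights are very unequal, and the time scales are far beyond simulation. The results limit what can be proved as $n\to\infty$ and do not contradict the experiments in [1].

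Equal initial weights are possible if one allows a singular $R_x$ and a much larger $N$. Replace each tap by a suitable number of identical copies. The sum of their weights obeys (2), and the open set (15) contains a vector with rational entries.

## V. Conclusion

For independent bounded data and bounded weights, the long-run time-averaged excess error of NNLMS is determined to within a factor of two, up to $O(\eta^2)$, and this factor is sharp. Without time averaging, a small step size gives no guarantee better than the zero filter uniformly in the length, conditioning and initialization. It remains open whether such excursions need of order $\eta^{-2}$ taps, and whether they occur with delay-line inputs or for the variants in [3].
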